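# Exact Error Rates for Monotone B-Splines with Ordered Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convenient way to make a spline monotone is to order its B-spline coefficients. From degree three on, this condition is sufficient but not necessary, and we determine how much accuracy it costs. For cubic splines with $J$ basis functions, Wang, Fan, Li and Liu bounded the mean squared error by $O(J^{-2})$ without noise and by $O(n^{-2/3}\log n)$ with $n$ noisy observations. We show that over nondecreasing functions of smoothness $s\in(1,4]$ the worst-case error has exact order $J^{-\min(2s,7)}+\sigma^2J/n$, for every degree at least three. No lower bound on the derivative is assumed. The fit is therefore minimax optimal if and only if $s\le 7/2$. Beyond this threshold its rate stays at $n^{-7/8}$, even if the truth is a cubic polynomial and an oracle selects $J$. We also show that ordering the coefficients after an $R$-fold knot insertion, which adds linear constraints but no parameters, gives the exact order $J^{-2s}+R^{-4}J^{-7}+\sigma^2J/n$. Thus $O(J^{5/4})$ linear constraints recover the full cubic rate $n^{-8/9}$.

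## 1 Introduction

Growth curves, dose-response relations and many other regression functions are known to be monotone, and splines are a standard tool for estimating them. Ramsay (1988) used nonnegative combinations of integrated splines, which amounts to ordering the B-spline coefficients. He and Shi (1998) worked with quadratic splines, for which linear inequalities describe monotonicity exactly. Lebair and Shen (2018) analyzed $k$-monotone B-spline estimators, again in a setting where the coefficient constraint is exact. For cubic splines, ordering the coefficients excludes some monotone curves. Meyer (2008) therefore proposed imposing monotonicity at the design points, and Papp and Alizadeh (2014) handled the exact constraint by conic programming.

Wang, Fan, Li and Liu (2023) kept the simple ordering constraint for cubic splines and studied its cost. Their Theorem 1 concerns a nondecreasing cubic spline with bounded second derivative. It bounds the mean squared error by $O(J^{-2})$ without noise, and by $O(J^{-2}\log J)$ with noise when $J\asymp n^{1/3}$. Their Theorem 2 concerns smooth functions with positive derivative, and gives $O(J^{-2})$ for the ordering constraint against $O(J^{-8})$ for the exact one. They raised the question of tighter bounds and of minimax lower bounds.

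Classical approximation theory answers part of this question. Let $h$ be the mesh width. Schoenberg's variation-diminishing operator turns a monotone function into a spline with ordered coefficients, with uniform error $O(h^s)$ for $s\le2$ (Marsden, 1970), but it does not improve with further smoothness. The cone of all monotone splines has the full approximation order (DeVore, 1977; Kopotun, Leviatan and Prymak, 2008). The closest earlier result is that of de Boor and Daniel (1974), who showed that splines with nonnegative coefficients may approximate a smooth nonnegative function only to order $h^2$. Applied to the derivative, their obstruction points to a barrier at $h^3$ for ordered coefficients in the uniform norm. It does not show that this order is attained, nor does it determine the least squares error.

We prove that the worst-case $L_p$ error of ordered coefficients has exact order $h^{\min(s,\,3+1/p)}$. The obstruction arises only near sharp local minima of $f'$. Each of these can be repaired by changing a bounded number of coefficients, and the sharper a minimum is, the farther it must be from the next one. From this we obtain the exact worst-case risk of the monotone fit, the smoothness threshold $7/2$, and the amount of knot insertion needed to pass that threshold. To our knowledge these results are new, apart from the classical cases just described.

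Section 2 sets up the estimator (Section 2.1), and states the approximation result (Section 2.2), the error bounds (Section 2.3) and their consequences for tuning (Section 2.4). Section 3 discusses limitations. All proofs are in the Appendix.

## 2 Monotone B-splines

### 2.1 Preliminary

Fix a degree $m\ge3$, so that $m=3$ is the cubic case. Take knots $0=\xi_0<\xi_1<\dots<\xi_N=1$, and set $\xi_i=0$ for $i<0$ and $\xi_i=1$ for $i>N$. The knot intervals are $I_1=[\xi_0,\xi_1]$ and $I_k=(\xi_{k-1},\xi_k]$ for $2\le k\le N$, and $h$ is their largest length. Let $\mathcal S$ be the space of $C^{m-1}$ splines of degree $m$ on these knots. It has dimension $J=N+m$, and each $g\in\mathcal S$ has a B-spline expansion
$$g=\sum_{j=1}^J\gamma_j(g)B_j .$$

For $1<s\le4$ and $r=\lceil s\rceil-1$, let $\mathcal F_s(L)$ consist of the nondecreasing $f\in C^r[0,1]$ with
$$|f^{(r)}(x)-f^{(r)}(y)|\le L|x-y|^{s-r}\qquad\text{for all }x,y\in[0,1].$$
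When $s>3$ we also require $|f'''|\le L$, since otherwise the class would contain arbitrarily large multiples of $(x-a)^3$. The derivative $f'$ may vanish anywhere. The functions in Theorem 1 of Wang et al. (2023) are the cubic splines in $\mathcal F_2(L)$.

We observe $y_i=f(x_i)+\varepsilon_i$ at fixed points $x_1,\dots,x_n\in[0,1]$. Functions are identified with their vectors of values at these points, and we write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. For lower bounds we use the *regular setting*
$$\xi_k=k/N,\qquad x_i=i/n,\qquad n\ge(m+2)N .$$

### 2.2 The Ordering Constraint and Its Refinement

We consider three kinds of convex cones in $\mathcal S$.

- $\mathcal C_1$ consists of the splines with $\gamma_1(g)\le\dots\le\gamma_J(g)$.
- For an integer $R\ge1$, divide each knot interval into $R$ equal parts. The cone $\mathcal C_R$ consists of the $g\in\mathcal S$ whose coefficients in the B-spline basis of the refined knots are nondecreasing. It is defined by $RN+m-1$ linear inequalities in the original $J$ unknowns.
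- $\mathcal C_\infty$ consists of all nondecreasing $g\in\mathcal S$. Negative powers of $R=\infty$ are read as zero.

Then $\mathcal C_1\subset\mathcal C_R\subset\mathcal C_\infty$. In the cubic case, $g\in\mathcal C_R$ means that $g'(0)\ge0$, $g'(1)\ge0$ and
$$g'(u)+\tfrac12(v-u)\,g''(u)\ge0\qquad\text{for each refined interval }[u,v].$$
For $g(x)=(x-a)^3$ the left side equals $3(u-a)(v-a)$. This monotone polynomial therefore violates the constraint whenever $a$ lies inside a refined interval. The next proposition shows that, up to constants, such a violation accounts for the entire worst-case loss.

**Proposition 1.** *Let $1<s\le4$, $1\le p\le\infty$ and $R\in\{1,2,\dots,\infty\}$. There are constants $C,c>0$, depending only on $m$, for which the following hold.*

- *Upper bound: Let the knots be arbitrary, and let $\mu$ be a probability measure on $[0,1]$ with $\mu(I_k)\le Ah$ for all $k$, where $A\ge1$. Then every $f\in\mathcal F_s(L)$ satisfies*
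$$\inf_{g\in\mathcal C_R}\|f-g\|_{L_p(\mu)}\le CAL\left(h^s+R^{-2}h^{3+1/p}\right).\tag{1}$$
- *Lower bound: Let the knots be equally spaced, and let $\mu$ be Lebesgue measure or the empirical measure of the regular setting. Then*
$$\sup_{f\in\mathcal F_s(L)}\ \inf_{g\in\mathcal C_R}\|f-g\|_{L_p(\mu)}\ge cL\left(h^s+R^{-2}h^{3+1/p}\right).\tag{2}$$

**Remark 1.** The second term in (2) comes from a cubic polynomial, by the mechanism of de Boor and Daniel (1974). Neither more smoothness nor a higher spline degree can remove it. The factor $R^{-2}$ reflects the known quadratic convergence of control polygons under knot insertion (Cohen and Schumaker, 1985; Dahmen, 1986). Note that the approximant in (1) belongs to the original space $\mathcal S$.

### 2.3 Error Bounds

The monotone spline fit is any
$$\hat f\in\arg\min_{g\in\mathcal C_R}\ \sum_{i=1}^n\big(y_i-g(x_i)\big)^2.\tag{3}$$
A minimizer always exists for finite $R$, and it exists for $R=\infty$ when the matrix $(B_j(x_i))$ has full column rank. For $m=3$ and $R=1$, (3) is the monotone cubic spline of Wang et al. (2023). Assumptions 2 and 3 below are theirs.

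**Assumption 1** (Smoothness). $f\in\mathcal F_s(L)$ for some $s\in(1,4]$.

**Assumption 2** (No crowded interval). Each $I_k$ contains at most $(1+\eta_1)n/N$ design points, where $\eta_1\ge0$.

**Assumption 3** (No long interval). $h\le(1+\eta_2)/N$, where $\eta_2\ge0$.

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C=C(m,\eta_1,\eta_2)$ such that the following hold for all $n$, $J$ and $R$.*

- *No error: If $\varepsilon_i=0$, then*
$$\|\hat f-f\|_n^2\le CL^2\left(J^{-2s}+R^{-4}J^{-7}\right).$$
- *Nonzero error: If the $\varepsilon_i$ are independent, centered and sub-Gaussian with parameter $\sigma$, then for every $t>0$, with probability at least $1-e^{-t}$,*
$$\|\hat f-f\|_n^2\le CL^2\left(J^{-2s}+R^{-4}J^{-7}\right)+\frac{\sigma^2(2J+3t)}{n}.$$
*In expectation, the last term can be replaced by $\sigma^2J/n$.*

The theorem needs no lower bound on the knot spacings or on the eigenvalues of the Gram matrix. Each of its three terms is unavoidable.

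**Theorem 2.** *In the regular setting with independent $N(0,\sigma^2)$ errors, $\sigma\ge0$,*
$$\sup_{f\in\mathcal F_s(L)}\mathbb E\|\hat f-f\|_n^2\asymp L^2\left(J^{-2s}+R^{-4}J^{-7}\right)+\frac{\sigma^2J}{n},$$
*with constants depending only on $m$. For $m=3$, $R=1$ and $s=2$, the order remains $L^2J^{-4}+\sigma^2J/n$ when the supremum is restricted to $f\in\mathcal S\cap\mathcal F_2(L)$.*

The last sentence gives the exact order for the class of functions in Theorem 1 of Wang et al. (2023). Their noiseless bound $J^{-2}$ becomes $J^{-4}$. The logarithm disappears at $J\asymp n^{1/3}$, and the better choice $J\asymp n^{1/5}$ gives $n^{-4/5}$.

**Remark 2.** The proof shows that the terms involving $R$ can be dropped from (1) and from Theorem 1 if $\min f'\ge L(mh/R)^2/6$. For a fixed $f\in\mathcal F_4(L)$ with $f'>0$, ordered coefficients thus have noiseless error $O(J^{-8})$, the same order as under the exact constraint. The term $J^{-7}$ is caused entirely by points where $f'$ vanishes or nearly vanishes.

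### 2.4 Selection of Parameters

Balancing the terms in Theorem 2 gives the best deterministic choices of $J$ and $R$.

**Corollary 1.** *Consider the regular setting with Gaussian errors and fixed $L,\sigma>0$. The minimax risk over $\mathcal F_s(L)$ for the loss $\|\cdot\|_n^2$ has the usual order $n^{-2s/(2s+1)}$, and the fit (3) compares with it as follows.*

- *For $R=1$, the smallest worst-case risk over all $J$ has order $n^{-2s/(2s+1)}$ if $s\le7/2$, and order $n^{-7/8}$ if $s\ge7/2$.*
- *For $J\asymp n^{1/(2s+1)}$, the fit attains the minimax order if and only if $R\gtrsim J^{(2s-7)/4}$. In particular, $R=\lceil J^{1/4}\rceil$ suffices for every $s\le4$.*

In practice $J$ is selected by cross-validation or an information criterion. Such a rule might conceivably beat $n^{-7/8}$ by finding a knot sequence that suits the flat points of $f$. The next theorem excludes this, even for a rule that knows $f$.

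**Theorem 3.** *Let $x_i=i/n$, let the errors be independent $N(0,\sigma^2)$, and fix $L,\sigma>0$. Write $\hat f_N$ for the fit (3) with $R=1$ and $N$ equal knot intervals. There are a constant $c=c(m,L,\sigma)>0$ and points $a_n\in(0,1)$ such that, when the truth is $f_n(x)=L(x-a_n)^3/6$,*
$$\Pr\left(\min_{1\le N\le n/(m+2)}\|\hat f_N-f_n\|_n^2\ge c\,n^{-7/8}\right)\longrightarrow1\qquad(n\to\infty).$$

## 3 Discussions

Ordering the coefficients costs nothing in rate up to smoothness $7/2$, which supports its use for cubic splines well beyond what the earlier bounds showed. For smoother functions with flat points the loss is real, and no choice of the number of equally spaced knots avoids it. Knot insertion in the constraint removes the loss, and the fit remains a quadratic program in $J$ variables.

Several questions remain. Our lower bounds use equally spaced knots, so they do not cover data-dependent knot locations. We have not treated a roughness penalty. For $m>3$ and $s>4$, we have not determined how fast $R$ must grow to reach the full order of the spline space.

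# Appendix

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $m$ and may change from line to line. We write $\|\cdot\|_U$ for the supremum norm on a set $U$.

## A Basic Properties of B-splines

For a polynomial $P$ of degree at most $q$, its blossom $P[u_1,\dots,u_q]$ is the unique symmetric multi-affine function with $P[x,\dots,x]=P(x)$. The blossom of $(x-a)^l$ is the average of all products of $l$ factors $u_i-a$ with distinct indices. By an affine change of variable and equivalence of norms,
$$|P[u_1,\dots,u_q]|\le C\|P\|_U\qquad\text{if }q\le m\text{ and all }u_i\text{ lie in an interval }U.\tag{4}$$
If $Q$ has degree at most two, $q\ge2$, and $\bar u$ is the mean of the $u_i$, then expansion at $\bar u$ gives
$$Q[u_1,\dots,u_q]=Q(\bar u)-\frac{Q''}{2q(q-1)}\sum_{i=1}^q(u_i-\bar u)^2.\tag{5}$$

We use the following standard facts (de Boor, 1978; Cohen, Lyche and Riesenfeld, 1980; Ramshaw, 1989).

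**(i)** The $B_j$ are nonnegative and sum to one, and $B_j$ vanishes outside the knot intervals $I_k$ with $j-m\le k\le j$.

**(ii)** A polynomial $P$ of degree at most $m$ has $\gamma_j(P)=P[\xi_{j-m},\dots,\xi_{j-1}]$. We call $W_j=[\xi_{j-m},\xi_{j-1}]$ the *window* of $j$, so that $W_1=\{0\}$ and $W_J=\{1\}$. The coefficients $t_j\in W_j$ of the identity function satisfy
$$0<t_j-t_{j-1}=(\xi_{j-1}-\xi_{j-m-1})/m\le h .$$

**(iii)** The *slopes*
$$d_j(g)=\frac{\gamma_j(g)-\gamma_{j-1}(g)}{t_j-t_{j-1}},\qquad 2\le j\le J,$$
are the B-spline coefficients of $g'$. If $g$ equals the polynomial $P$ on $I_k$, then $d_j(g)=P'[\xi_{j-m},\dots,\xi_{j-2}]$ for $k+1\le j\le k+m$.

**(iv)** For finite $R$, define the *refined slopes* in the same way on the refined knots. Then $g\in\mathcal C_R$ exactly when all its refined slopes are nonnegative. Each refined slope $\tilde d$ can be assigned to an interval $I_k$ so that two properties hold. First, $\tilde d$ is a convex combination of $d_{k+1},\dots,d_{k+m}$. Second, $\tilde d(g)=P'[u_1,\dots,u_{m-1}]$ whenever $g=P$ on $I_k$, where the $u_i$ are consecutive refined knots. In particular, the $u_i$ lie in an interval of length at most $mh/R$.

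We say that $j$ *straddles* $a$ if $a$ is an interior point of $W_j$.

**Lemma 1.** *Let $a\in I_k\cap(0,1)$ and $z_j=\gamma_j((x-a)^3)$. Every index that straddles $a$ lies in $\{k+1,\dots,k+m-1\}$ and has $|z_j|\le(mh)^3$. Replacing $z_j$ by zero at the straddling indices makes the sequence nondecreasing.*

*Proof.* The inequalities $\xi_{j-m}<a<\xi_{j-1}$ force $j-m\le k-1$ and $j-1\ge k$. They also make every factor in the blossom at most $mh$ in absolute value.

As $j$ increases, the windows contained in $[0,a]$ come first, then the straddling ones, and then those contained in $[a,1]$. A product of three nonpositive numbers is nonpositive and nondecreasing in each factor. Hence $z_j$ is nonpositive and nondecreasing on the first group. In the same way it is nonnegative and nondecreasing on the last group. ∎

The next lemma is the local repair on which the upper bound rests.

**Lemma 2.** *Let $R$ be finite, $a\in I_k\cap(0,1)$, and $P(x)=p_0+p_1(x-a)+p_3(x-a)^3$ with $p_1\ge0$ and $p_3>0$. Put*
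$$j^-=\max(1,k-m),\qquad j^+=\min(J,k+2m),\qquad D=\gamma_{j^+}(P)-\gamma_{j^-}(P).$$
*There is a sequence $\omega$ with $\omega_j=0$ for $j\le j^-$, $\omega_j=1$ for $j\ge j^+$ and $|\omega_j|\le2$ for all $j$, such that $\sum_j\omega_jB_j\in\mathcal C_R$ and*
$$\big|\gamma_{j^-}(P)+D\omega_j-\gamma_j(P)\big|\le Cp_3h^3R^{-2},\qquad j^-\le j\le j^+.\tag{6}$$
*If $p_1\ge p_3(mh/R)^2$, the right side can be replaced by zero.*

*Proof.* The window of $j^-$ lies in $[0,\xi_{k+1-m}]$, and that of $j^+$ lies in $[\xi_{k+m-2},1]$. Hence $z_{j^-}<0\le z_{j^+}$ and $D>0$. Every straddling window lies in $[\xi_{k+1-m},\xi_{k+m-2}]$, so for straddling $j$,
$$|z_j|\le\max\{(a-\xi_{k+1-m})^3,\ (\xi_{k+m-2}-a)^3\}\le z_{j^+}-z_{j^-}.$$
By Lemma 1, the bound $|z_j|\le z_{j^+}-z_{j^-}$ also holds for the other $j\in[j^-,j^+]$.

Let $H=t_{j^+}-t_{j^-}\le3mh$. For $j^-\le j\le j^+$ define
$$v_j=\frac{\gamma_j(P)-\gamma_{j^-}(P)}{D},\qquad \ell_j=\frac{t_j-t_{j^-}}{H},$$
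and extend both sequences by $0$ on the left and by $1$ on the right. Since $D=p_1H+p_3(z_{j^+}-z_{j^-})$, we have $|v_j|\le2$. Also $0\le\ell_j\le1$. Set
$$\omega=(1-\theta)v+\theta\ell,\qquad\theta=\min\{1,\ p_3H(mh/R)^2/D\}.$$
The left side of (6) equals $D|\omega_j-v_j|$, which is at most $3\theta D\le9m^3p_3h^3R^{-2}$.

It remains to check the refined slopes of $\sum_j\omega_jB_j$. Consider one that is assigned to $I_q$.

Suppose $|q-k|>m$. For $q+1\le j\le q+m$, neither $j$ nor $j-1$ straddles $a$. So $v_j\ge v_{j-1}$ by Lemma 1, and also $\ell_j\ge\ell_{j-1}$. The refined slope is then a convex combination of nonnegative slopes.

Suppose $|q-k|\le m$. Then $\{q,\dots,q+m\}\subset[j^-,j^+]$, so on $I_q$ the spline has derivative $(1-\theta)P'/D+\theta/H$. Since $(u-a)(u'-a)\ge-(u-u')^2/4$, the refined slope is at least
$$\frac{1-\theta}{D}\big(p_1-p_3(mh/R)^2\big)+\frac\theta H .$$
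This is nonnegative by the choice of $\theta$. If $p_1\ge p_3(mh/R)^2$, it is already nonnegative for $\theta=0$, which gives the last assertion. ∎

## B Proof of Proposition 1

### B.1 Upper bound

It suffices to treat finite $R$, because $\mathcal C_R\subset\mathcal C_\infty$ and we may let $R\to\infty$. Write $\Delta=Lh^s$. Let $T_y$ be the Taylor polynomial of $f$ at $y$ of degree $r\le3$. For $x,y\in[0,1]$,
$$|f(x)-T_y(x)|\le L|x-y|^s,\qquad|f'(x)-T_y'(x)|\le L|x-y|^{s-1}.\tag{7}$$

We start from the coefficients $\gamma_j^*=\gamma_j(T_{t_j})$, which define a quasi-interpolant of the type introduced by de Boor and Fix (1973). By (4) and (7), every polynomial $P$ of degree at most three satisfies
$$|\gamma_j^*-\gamma_j(P)|\le C\big(\Delta+\|f-P\|_{W_j}\big).\tag{8}$$
Fix $x$, and apply (8) with $P=T_x$ to the indices with $B_j(x)\ne0$. Since $\sum_j\gamma_j(T_x)B_j(x)=f(x)$, we get
$$\Big\|f-\sum_j\gamma_j^*B_j\Big\|_{[0,1]}\le C\Delta.\tag{9}$$

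**Step 1: Sharp minima of $f'$ are sparse.** If $s\le3$, let $\mathcal A=\emptyset$. If $s>3$, put $\alpha=s-3$ and $\tau=L(3mh)^\alpha$, and let
$$\mathcal A=\{a\in(0,1):\ f''(a)=0,\ f'''(a)>\tau\}.$$
If $a<a'$ both belong to $\mathcal A$, then $f'''$ vanishes between them by Rolle's theorem. Therefore
$$\tau<f'''(a)\le L(a'-a)^\alpha .$$
It follows that $a'-a>3mh$, so $\mathcal A$ is finite. The numbers $\lambda_a=f'''(a)/L$ lie in $(h^\alpha,1]$. Summing over consecutive points, and using $\lambda_a\le1$ for the last point, gives $\sum_a\lambda_a^{1/\alpha}\le2$.

If $p\ge1/\alpha$, then $\lambda_a^p\le\lambda_a^{1/\alpha}$. If $p<1/\alpha$, then $\lambda_a^p\le\lambda_a^{1/\alpha}h^{\alpha p-1}$. Hence, for finite $p$,
$$\Big(h\sum_{a\in\mathcal A}\lambda_a^p\Big)^{1/p}\le2\max(h^{1/p},h^\alpha).\tag{10}$$

For each $a\in\mathcal A$, Lemma 2 applies to $P=T_a$, with $p_1=f'(a)$ and $p_3=L\lambda_a/6$. Denote the resulting objects by $j_a^\pm$, $D_a$ and $\omega^a$. If $a<a'$ lie in $I_k$ and $I_{k'}$, then $3mh<a'-a\le(k'-k+1)h$. So $k'-k\ge3m$ and $j_a^+\le j_{a'}^-$.

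Let $G$ be the set of indices that lie in none of the open ranges $(j_a^-,j_a^+)$. It contains $1$, $J$ and all the $j_a^\pm$. By Lemma 1, no index in $G$ straddles a point of $\mathcal A$.

**Step 2: The coefficients indexed by $G$ are nearly ordered.** We claim that
$$\gamma_i^*\le\gamma_j^*+C\Delta\qquad\text{for all }i<j\text{ in }G.\tag{11}$$
We prove this directly for all pairs, so that errors do not accumulate along the sequence.

*Distant indices.* Let $\Lambda\ge m$, and let $P$ have degree at most three. By (4) and equivalence of norms for quadratics,
$$|\gamma_i(P)-P(t_i)|\le Ch\,\|P'\|_{[t_i-\Lambda h,\,t_i+\Lambda h]}\le\frac{C_1}{\Lambda}\int_{t_i}^{t_i+\Lambda h}|P'| ,$$
where $C_1$ depends only on $m$. The same bound holds with the integral over $[t_i-\Lambda h,t_i]$. Fix $\Lambda=\max(m,C_1)$. Then $\gamma_i(P)\le P(t_i+\Lambda h)$ whenever $P$ is nondecreasing on $[t_i,t_i+\Lambda h]$.

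Suppose $t_j-t_i\ge2\Lambda h$. The interval $[t_i,t_i+\Lambda h]$ then lies in $[0,1]$, and by (7) the polynomial
$$P(x)=T_{t_i}(x)+L(\Lambda h)^{s-1}(x-t_i)$$
is nondecreasing on it. This polynomial is within $C\Delta$ of $f$ on that interval and on $W_i$. By (8), $\gamma_i^*\le f(t_i+\Lambda h)+C\Delta$. Symmetrically, $\gamma_j^*\ge f(t_j-\Lambda h)-C\Delta$. Since $f$ is nondecreasing, (11) follows.

*Nearby indices.* Suppose $t_j-t_i<2\Lambda h$. Then $U=[\xi_{i-m},\xi_{j-1}]$ has length at most $Ch$. By (8), it suffices to find a polynomial $P$ of degree at most three with
$$\|f-P\|_U\le C\Delta\qquad\text{and}\qquad\gamma_i(P)\le\gamma_j(P).$$
By (iii), the second property holds if the blossom of $P'$ is nonnegative on $U^{m-1}$. There are two cases.

*Case 1: $s\le3$, or $s>3$ and $f'''(y)\le\tau$ for some $y\in U$.* If $s\le3$, take any $y\in U$. Obtain $T$ from $T_y$ by deleting the term in $(x-y)^3$ if its coefficient is positive. Then $T'$ is concave. By (7) and the value of $\tau$,
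$$\|f-T\|_U\le C\Delta,\qquad\|f'-T'\|_U\le C_2\Delta/h .$$
Let $P(x)=T(x)+C_2(\Delta/h)(x-y)$. Its derivative is concave and is nonnegative on $U$. By (5), the blossom of $P'$ is nonnegative on $U^{m-1}$.

*Case 2: $s>3$ and $f'''>\tau$ throughout $U$.* Let $y$ minimize $f'$ on $U$, and take $P=T_y$.

If $y$ is interior to $U$, then $y\in\mathcal A$. Neither $i$ nor $j$ straddles $y$, so Lemma 1 and $f'(y)\ge0$ give $\gamma_i(P)\le\gamma_j(P)$.

If $y$ is an endpoint of $U$, then $u-y$ has one sign for $u\in U$, and $f''(y)(u-y)\ge0$ there. Each of the three terms of
$$P'(x)=f'(y)+f''(y)(x-y)+\tfrac12f'''(y)(x-y)^2$$
therefore has a nonnegative blossom on $U^{m-1}$. This completes the proof of (11).

**Step 3: Assembling the spline.** A sequence satisfying (11) is uniformly close to a nondecreasing one. This observation appears in Yang and Barber (2019) and is also used by Wang et al. (2023). Explicitly, for $j\in G$ let
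$$\beta_j=\max\{\gamma_i^*:\ i\in G,\ i\le j\}.$$
These numbers are nondecreasing, and $|\beta_j-\gamma_j^*|\le C\Delta$ on $G$. For each $a\in\mathcal A$, put $E_a=\beta_{j_a^+}-\beta_{j_a^-}\ge0$ and define
$$\beta_j=\beta_{j_a^-}+E_a\,\omega_j^a,\qquad j_a^-<j<j_a^+ .$$
Let $g=\sum_j\beta_jB_j$.

The sequence $\beta-\sum_aE_a\omega^a$ is constant on each range $[j_a^-,j_a^+]$. Its other increments are increments of $\beta$ between adjacent indices in $G$, so it is nondecreasing. Thus $g$ is a member of $\mathcal C_1$ plus a nonnegative combination of members of $\mathcal C_R$. Hence $g\in\mathcal C_R$.

For $j\in[j_a^-,j_a^+]$, the window $W_j$ lies within $Ch$ of $a$. So $|\gamma_j^*-\gamma_j(T_a)|\le C\Delta$ by (7) and (8). In particular,
$$|\beta_{j_a^-}-\gamma_{j_a^-}(T_a)|\le C\Delta,\qquad|E_a-D_a|\le C\Delta .$$
Together with $|\omega_j^a|\le2$ and (6), this yields
$$|\beta_j-\gamma_j^*|\le C\Delta+CL\lambda_ah^3R^{-2},\qquad j_a^-<j<j_a^+.\tag{12}$$

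Let $e_j$ denote the last term of (12) on these ranges, and put $e_j=0$ on $G$. By (9), $|f-g|\le C\Delta+\sum_je_jB_j$. If $\mathcal A$ is empty or $p=\infty$, this proves (1). Otherwise, Jensen's inequality and (i) give
$$\int\Big(\sum_je_jB_j\Big)^pd\mu\le\sum_je_j^p\int B_j\,d\mu\le(m+1)Ah\sum_je_j^p .$$
Each range has at most $3m$ indices. By (10),
$$\|f-g\|_{L_p(\mu)}\le C\Delta+CALR^{-2}h^3\max(h^{1/p},h^{s-3}),$$
which implies (1).

Finally, if $\min f'\ge L(mh/R)^2/6$, the last assertion of Lemma 2 applies to every $a\in\mathcal A$. We may then take all $e_j=0$, as claimed in Remark 2. ∎

### B.2 Lower bound

We first take $\mu$ to be the empirical measure of the regular setting. Put
$$b=\Big\lfloor\frac{n}{(m+2)N}\Big\rfloor\ge1,\qquad\delta=\frac bn\in\Big[\frac{h}{2(m+2)},\frac{h}{m+2}\Big].$$
Each $I_k$ contains $(m+2)b$ consecutive design points. They split into $b$ arithmetic progressions with $m+2$ terms and step $\delta$, whose first terms are $b$ consecutive design points.

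Let $Q$ be a polynomial of degree at most $m$. Lagrange interpolation bounds $\|Q\|_{I_k}$ by $C$ times the maximum of $|Q|$ on any one of these progressions. Taking $p$-th powers and summing over the progressions gives
$$\|Q\,\mathbf 1_{I_k}\|_{L_p(\mu)}\ge c\,h^{1/p}\|Q\|_{I_k},\tag{13}$$
and the same inequality holds for $p=\infty$.

**The term $R^{-2}h^{3+1/p}$.** Let $R$ be finite and put $\rho=h/((m-1)R)$. The refined slope with arguments $(0,\dots,0,h/R)$ shows that every $g\in\mathcal C_R$ satisfies
$$g'(0)+\rho\,g''(0)\ge0 .$$
For $0<a\le\rho$, let $f_a(x)=L(x-a)^3/6$. All its derivatives are bounded by $L$ on $[0,1]$, so $f_a\in\mathcal F_s(L)$. Moreover,
$$f_a'(0)+\rho f_a''(0)=La^2/2-La\rho\le-La\rho/2 .$$
Markov's inequality for the polynomial $g-f_a$ on $I_1$ now gives $La\rho/2\le Ch^{-1}\|g-f_a\|_{I_1}$. By (13),
$$\|g-f_a\|_{L_p(\mu)}\ge cLa\rho\,h^{1+1/p}\qquad\text{for all }g\in\mathcal C_R .\tag{14}$$
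The choice $a=\rho$ gives the second term of (2).

**The term $h^s$.** Let
$$f(x)=\pi^{-3}L\big(x+\pi^{-1}\delta^s\cos(\pi x/\delta)\big).$$
This function is nondecreasing because $\delta^{s-1}\le1$. It satisfies
$$|f^{(r)}(x)-f^{(r)}(y)|\le\pi^{r-4}L\delta^{s-r}\min(2,\pi|x-y|/\delta)\le L|x-y|^{s-r},$$
and $|f'''|\le L$ if $s>3$. So $f\in\mathcal F_s(L)$.

The difference operator of order $m+1$ and step $\delta$ annihilates polynomials of degree at most $m$, and it multiplies the cosine by $(-2)^{m+1}$. The absolute values of its coefficients sum to $2^{m+1}$. Hence, for every $g\in\mathcal S$, the maximum of $|f-g|$ on the progression starting at $i/n$ is at least $\pi^{-4}L\delta^s|\cos(\pi i/b)|$. Over any $b$ consecutive integers $i$,
$$\sum_i|\cos(\pi i/b)|\ge\sum_i\cos^2(\pi i/b)\ge b/2 .$$
Summing over the $N$ knot intervals,
$$\|f-g\|_{L_p(\mu)}\ge\|f-g\|_{L_1(\mu)}\ge\frac{Nb}{2n}\,\pi^{-4}L\delta^s\ge cLh^s .$$
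The larger of the two lower bounds is at least half their sum, which proves (2) for the empirical measure.

For Lebesgue measure, fix $N$ and let $n\to\infty$ through multiples of $(m+2)N$. The two test functions then do not depend on $n$. For each fixed $g$, the empirical norms converge to the Lebesgue norms, so the same bounds hold. ∎

## C Proof of Theorem 1

### C.1 No error

Since $1/N\le h$, Assumption 2 allows us to apply (1) to the empirical measure with $A=1+\eta_1$ and $p=2$. By Assumption 3, $h\le(1+\eta_2)(m+1)/J$. Hence
$$\inf_{g\in\mathcal C_R}\|g-f\|_n^2\le C(m,\eta_1,\eta_2)\,L^2\left(J^{-2s}+R^{-4}J^{-7}\right).\tag{15}$$
Without noise, the left side equals $\|\hat f-f\|_n^2$.

### C.2 Nonzero error

We use the standard oracle argument for projections onto convex sets (see Bellec, 2018). Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors of values of splines in $\mathcal S$. Its rank is at most $J$. By convexity, every $g\in\mathcal C_R$ satisfies
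$$\|y-g\|_n^2\ge\|y-\hat f\|_n^2+\|\hat f-g\|_n^2 .$$
Substituting $y=f+\varepsilon$ gives
$$\|\hat f-f\|_n^2\le\|g-f\|_n^2+2\langle\Pi\varepsilon,\hat f-g\rangle_n-\|\hat f-g\|_n^2\le\|g-f\|_n^2+\|\Pi\varepsilon\|_n^2 .$$

The errors are independent with variances at most $\sigma^2$, so $\mathbb E\|\Pi\varepsilon\|_n^2\le\sigma^2J/n$. They also satisfy $\mathbb E e^{u^T\varepsilon}\le e^{\sigma^2u^Tu/2}$ for all $u\in\mathbb R^n$. Under this condition, Hsu, Kakade and Zhang (2012) show that $\varepsilon^T\Pi\varepsilon\le\sigma^2(J+2\sqrt{Jt}+2t)$ with probability at least $1-e^{-t}$. Therefore
$$\Pr\big(\|\Pi\varepsilon\|_n^2>\sigma^2(2J+3t)/n\big)\le e^{-t}.\tag{16}$$
Taking the infimum over $g$ and using (15) completes the proof. ∎

## D Proofs of Theorem 2 and Corollary 1

### D.1 Theorem 2

The upper bound is Theorem 1 with $\eta_1=1$ and $\eta_2=0$. Since $\hat f\in\mathcal C_R$ for every realization of the noise, (2) gives the lower bound $cL^2(J^{-2s}+R^{-4}J^{-7})$.

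For the variance term, take $f(x)=\kappa x$ with $\kappa>0$, which belongs to $\mathcal S\cap\mathcal F_s(L)$. By (13), a spline is determined by its values at the design points. So $\Pi$ has rank $J$, and we may regard $\Pi\varepsilon$ as a spline. The unconstrained fit $f+\Pi\varepsilon$ has slopes $\kappa+d_j(\Pi\varepsilon)$. For each $\varepsilon$, these are positive once $\kappa$ is large, and then $\hat f-f=\Pi\varepsilon$. Fatou's lemma gives
$$\liminf_{\kappa\to\infty}\mathbb E\|\hat f-f\|_n^2\ge\sigma^2J/n .$$
This proves the first assertion.

For the second assertion, let $m=3$. It remains to find $f\in\mathcal S\cap\mathcal F_2(L)$ at distance at least $cLh^2$ from $\mathcal C_1$. On $I_k$ put $u=(x-\xi_{k-1})/h$, and define $f$ by $f(0)=0$ and
$$f'(x)=\frac{Lh}{4}\times\begin{cases}(2u-1)^2,&k\text{ odd},\\ 2-(2u-1)^2,&k\text{ even}.\end{cases}$$
Both $f'$ and $f''$ are continuous at the knots. Also $f'\ge0$ and $|f''|\le L$. So $f\in\mathcal S\cap\mathcal F_2(L)$.

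For odd $k$, property (iii) gives $d_{k+2}(f)=-Lh/4$, whereas $d_{k+2}(g)\ge0$ for $g\in\mathcal C_1$. By (4) and Markov's inequality, $\|g-f\|_{I_k}\ge cLh^2$. At least half of the intervals have odd index, so (13) yields $\|g-f\|_n^2\ge cL^2h^4$. ∎

### D.2 Corollary 1

The two statements about the fit follow by balancing the terms in Theorem 2. They also give the minimax upper bound.

The minimax lower bound is the usual hypercube argument (Tsybakov, 2009, Chapter 2). Let $\psi\not\equiv0$ be smooth with compact support in $(0,1)$, and let $k=\lceil n^{1/(2s+1)}\rceil$. For a small constant $c_0>0$, all the functions
$$Lx+c_0Lk^{-s}\sum_{l=1}^k\zeta_l\,\psi(kx-l+1),\qquad\zeta\in\{-1,1\}^k,$$
belong to $\mathcal F_s(L)$. As vectors in $\mathbb R^n$, the $k$ bumps are orthogonal, and their squared Euclidean norms have order $nk^{-2s-1}\asymp1$. Under the uniform prior on $\zeta$, estimation along these directions splits into $k$ independent Gaussian two-point problems. Each has Bayes risk bounded away from zero. The Bayes risk for the loss $\|\cdot\|_n^2$ is therefore at least a constant times $k/n\asymp n^{-2s/(2s+1)}$. ∎

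## E Proof of Theorem 3

In this section constants may also depend on $L$ and $\sigma$. Let $M\ge1$ be a constant to be fixed below, on which the other constants do not depend. Put
$$N_0=Mn^{1/8},\qquad a=a_n=\frac1{(m-1)N_0},\qquad f(x)=\frac L6(x-a)^3 .$$
We take $n$ large, so that $N_0\le n^{1/3}$ and $a\le1/4$.

### E.1 Few knots

If $N\le N_0$, then $a\le h/(m-1)$. Inequality (14) with $R=1$ and $p=2$ gives, for every realization of the noise,
$$\|\hat f_N-f\|_n\ge c\,a\,h^{5/2}\ge cN_0^{-7/2}=cM^{-7/2}n^{-7/16}.$$

### E.2 Many knots: the fit correlates with the noise

Let $N>N_0$, and put $\kappa=\min(N,n^{1/3})\ge N_0$ and $\nu=(\kappa/n)^{1/2}$. Note that $\kappa\nu\le1$. The fit $\hat f_N$ minimizes
$$\Phi(g)=\|g-f\|_n^2-2\langle\varepsilon,g-f\rangle_n$$
over $\mathcal C_1$. In the spirit of Chatterjee (2014), we bound its error from below by exhibiting a competitor with a sufficiently negative value of $\Phi$.

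Let $g_0$ be obtained from $f$ by setting the coefficients that straddle $a$ to zero. By Lemma 1 and (i), $g_0\in\mathcal C_1$ and
$$e_0:=\|g_0-f\|_n\le CN^{-7/2}\le C\kappa^{-7/2}\le CM^{-4}\nu .$$

Next let $b=\lceil N/\kappa\rceil$. Consider a coefficient sequence that rises linearly from $0$ to $1$ in $b$ steps, stays at $1$ for $b+m$ further steps, and falls linearly to $0$ in $b$ steps. The corresponding spline takes values in $[0,1]$. It equals $1$ on at least $b$ knot intervals and is supported on at most $3b+2m$ of them. For large $n$, we can place $\ell\ge c\kappa$ such splines $w_1,\dots,w_\ell$ in $[1/2,3/4]$ with disjoint supports. Each satisfies
$$\|w_l\|_n^2\ge\frac bn\Big\lfloor\frac nN\Big\rfloor\ge\frac1{2\kappa}.$$

Define
$$w=\sum_{l=1}^{\ell}\operatorname{sign}\big(\langle\varepsilon,w_l\rangle_n\big)\,w_l ,$$
so that $\|w\|_n\le1$. The variables $\langle\varepsilon,w_l\rangle_n$ are independent centered Gaussians with variances at least $\sigma^2/(2\kappa n)$. Each exceeds its standard deviation in absolute value with probability greater than $0.3$. By Hoeffding's inequality, at least $\ell/5$ of them do so with probability at least $1-e^{-c\kappa}$. Combining this with the Gaussian tail bound, we have
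$$\langle\varepsilon,w\rangle_n\ge c_1\nu\qquad\text{and}\qquad|\langle\varepsilon,g_0-f\rangle_n|\le\sigma e_0\nu\tag{17}$$
with probability at least $1-3e^{-c\kappa}$.

If $d_j(w)\ne0$, then $[\xi_{j-m-1},\xi_{j-1}]\subset[1/2,3/4]$. For these $j$ we have $t_j-t_{j-1}=h$, and
$$|d_j(w)|\le\frac1{bh}\le\kappa,\qquad d_j(g_0)=d_j(f)\ge\frac L{32}.$$
Put $c_2=\min(L/32,\,c_1/2)$. Since $\kappa\nu\le1$, the spline $g=g_0+c_2\nu w$ belongs to $\mathcal C_1$. On the event (17),
$$\Phi(g)\le2e_0^2+2c_2^2\nu^2+2\sigma e_0\nu-2c_1c_2\nu^2\le(CM^{-4}-c_1c_2)\,\nu^2 .$$
Fix $M$ so large that the right side is at most $-c_1c_2\nu^2/2$. Since $-2\langle\varepsilon,\hat f_N-f\rangle_n\le\Phi(\hat f_N)\le\Phi(g)$, we obtain
$$\langle\varepsilon,\hat f_N-f\rangle_n\ge c_3\,\kappa/n,\qquad c_3=c_1c_2/4.\tag{18}$$
By a union bound, (18) holds simultaneously for all $N_0<N\le n/(m+2)$ with probability at least $1-3ne^{-cN_0}$, which tends to one.

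### E.3 Many knots: from correlation to error

First let $N_0<N\le n^{1/3}$, so that $\kappa=N$. Apply (16) with $t=N$ and take a union bound. With probability tending to one, the projection $\Pi$ for each such $N$ satisfies $\|\Pi\varepsilon\|_n\le C(N/n)^{1/2}$. Since $\hat f_N-f\in\mathcal S$, the Cauchy–Schwarz inequality and (18) give
$$\|\hat f_N-f\|_n\ge c(N/n)^{1/2}\ge c\,n^{-7/16}.$$

Now let $N>n^{1/3}$, so that the right side of (18) is $c_3n^{-2/3}$. Divide $[0,1]$ into $q=\lceil n^{7/16}\rceil$ equal cells. Let $\bar f$ be constant on each cell with $\|f-\bar f\|_{[0,1]}\le L/q$. Let $\mathcal K\subset\mathbb R^n$ be the cone of vectors that are nondecreasing within each cell, and let $\Pi_{\mathcal K}$ be the projection onto it. Then $\hat f_N-\bar f\in\mathcal K$ for every $N$, and so
$$\langle\varepsilon,\hat f_N-\bar f\rangle_n\le\|\Pi_{\mathcal K}\varepsilon\|_n\,\|\hat f_N-\bar f\|_n .$$
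Consequently, any $N$ with $\|\hat f_N-f\|_n\le n^{-7/16}$ satisfies
$$\langle\varepsilon,\hat f_N-f\rangle_n\le Z:=(1+L)\,n^{-7/16}\|\Pi_{\mathcal K}\varepsilon\|_n+|\langle\varepsilon,\bar f-f\rangle_n| ,$$
where $Z$ does not depend on $N$.

The projection of a standard Gaussian vector in $\mathbb R^k$ onto the cone of nondecreasing vectors has expected squared Euclidean norm $\sum_{i=1}^k1/i$ (Amelunxen et al., 2014). The cone $\mathcal K$ is a product of at most $q$ such cones, so
$$\mathbb E\|\Pi_{\mathcal K}\varepsilon\|_n^2\le\sigma^2q\log(en)/n .$$
Also $\mathbb E|\langle\varepsilon,\bar f-f\rangle_n|\le\sigma L/(q\sqrt n)$. It follows that
$$\mathbb EZ\le Cn^{-23/32}\sqrt{\log(en)}=o(n^{-2/3}).$$
Hence $Z<c_3n^{-2/3}$ with probability tending to one. On this event, (18) forces $\|\hat f_N-f\|_n>n^{-7/16}$ for every $N$ with $n^{1/3}<N\le n/(m+2)$.

Combining the three ranges of $N$ and squaring proves the theorem. ∎
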